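# Two-Step Copula Density Estimation: Sharp Error Propagation and the Copulas That Preserve Univariate Rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** A two-step estimator of a multivariate density fits each marginal from its own observations and joins the fits with a copula. For every copula that has a density, we determine up to universal constants the largest Hellinger error in the joint law that a given Hellinger error in one marginal can cause. It follows that a known copula density preserves the univariate minimax rates for all classes of marginals if and only if its conditional Fisher information, on the logit scale, has bounded integrals over unit intervals. When this holds, two-step estimators attain those rates. When it fails, there are classes for which no estimator does. We also find the exact order of the best two-step risk in fixed dimension, for Hölder marginal densities bounded away from zero on an interval and any known copula density whose maximal correlations are below one. For the bivariate Clayton copula and smoothness two, this order is $n^{-4/5}$ exactly when the parameter is at least $-5/13$.

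**Keywords:** Copula, curse of dimension, Hardy inequality, Hellinger distance, maximal correlation, minimax risk

**JEL Classification:** C13, C14

## 1 Introduction

Copulas promise to replace one multivariate density estimation problem by several univariate ones. Liebscher (2005) combines kernel estimates of the marginals with a parametric copula. For positive data, Bouezmarni and Rombouts (2007) use boundary kernels and the gamma kernels of Chen (2000). They obtain the univariate rate $n^{-4/5}$ and report that bandwidths chosen one variable at a time perform well. Their theory asks for a bounded copula density with a Lipschitz property. The Gaussian and Gumbel-Hougaard densities in their simulations are unbounded, except at independence. This leaves open the question on which the method rests: for which copulas does solving the univariate problems solve the multivariate one?

Later work gives sufficient conditions. Nagler and Czado (2016) obtain pointwise rates free of the dimension for simplified vines, and note that their uniform version needs bounded pair-copula densities. Bos and Schmidt-Hieber (2023) treat Hölder-smooth copula models with neural networks. The bounds of Baraud and Birgé (2014) for composite functions use a uniform modulus of continuity of the outer function. Joe (2005) and Chen, Fan, and Tsyrennikov (2006) study the efficiency lost by fitting the marginals separately, in regular models where the loss is a constant factor. In Wasserstein distance, laws with a common copula are exactly as far apart as their marginals; see Benth, Di Nunno, and Schroers (2022). That distance gives no control of densities.

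This paper gives necessary and sufficient conditions. We use Hellinger loss, which controls the $L_1$ error on the whole support and is finite for unbounded densities. The main result is a quantitative form of Sklar's theorem. It gives the modulus of continuity of the map from a marginal to the joint law, up to universal constants, for an arbitrary copula density and arbitrary marginals. From it we characterize the copulas that preserve all univariate rates.

A copula that fails this test may still preserve the rate of a particular class of marginals. For Hölder marginals bounded away from zero, we find the exact order of the best two-step risk whenever the maximal correlations of the copula are below one. To our knowledge, these three characterizations are new.

Several tools are borrowed. Hardy-type bounds on the score operator of the marginals, which are the infinitesimal form of our sufficient condition, belong to the efficiency theory of copula models; see Bickel, Klaassen, Ritov, and Wellner (1993, Section 4.7) and Klaassen and Wellner (1997). Our condition has the form of the criterion of Muckenhoupt (1972) for weighted Hardy inequalities. Splitting a function into a smooth part and a remainder is the $K$-functional method, and the modulus in (7) is a variant of that of Ditzian and Totik (1987).

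Section 2 defines the estimator and Section 3 states the three characterizations. Section 4 gives a bound whose constant does not depend on the dimension. Section 5 applies the results to specific copulas, and Section 6 concludes. All proofs are in the appendix.

## 2 Semiparametric density estimator

Let $U=(U_1,\dots,U_d)$, $d\ge2$, have copula density $\gamma$. For univariate distribution functions $F=(F_1,\dots,F_d)$, let $P_{\gamma,F}$ be the law of $(F_1^{-1}(U_1),\dots,F_d^{-1}(U_d))$. If the $F_j$ have densities $f_j$, then by Sklar (1959) this law has density $\gamma(F_1(x_1),\dots,F_d(x_d))\prod_jf_j(x_j)$. We observe $n$ independent vectors from it, and call their $j$th coordinates the $j$th column.

A *two-step estimator* is
$$\hat f_{sp}(x)=\gamma\big(\hat F_1(x_1),\dots,\hat F_d(x_d)\big)\prod_{j=1}^d\hat f_j(x_j),\tag{1}$$
where $\hat f_j$ is any probability density computed from column $j$ and $\hat F_j$ is its distribution function. A normalized gamma kernel estimate is one choice. Bouezmarni and Rombouts (2007) put the empirical distribution functions inside $\gamma$. We use $\hat F_j$, so that (1) is a probability density and is well defined for every $\gamma$.

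The loss is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. Given classes $\mathcal F_1,\dots,\mathcal F_d$ of univariate densities and a known $\gamma$, we compare three minimax risks:

- $R_n^{(j)}$, for estimating $f_j\in\mathcal F_j$ from column $j$;
- $R_n$, for estimating the joint density by any method;
- $R_n^{sp}$, for estimating the joint density by a two-step estimator.

Since taking a marginal cannot increase $H$, we have $R_n^{sp}\ge\max_jR_n^{(j)}$. Also $R_n^{sp}\ge R_n$. All three risks are unchanged by a smooth increasing change of each variable. It is therefore immaterial whether the data live on $(0,\infty)$, $(0,1)$ or $\mathbb R$.

The copula enters through $d$ curves. Let $G_j(u)\in L_2([0,1]^{d-1})$ be the function $\sqrt\gamma$ with its $j$th argument fixed at $u$. After a change on a null set, every $G_j(u)$ is a nonnegative unit vector. The norm $\|G_j(u)-G_j(u')\|$ is the Hellinger distance between the laws of the other coordinates $U_{-j}$ given $U_j=u$ and given $U_j=u'$. On the logit scale we write
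$$g_j(y)=G_j(\Lambda(y)),\qquad \Lambda(y)=(1+e^{-y})^{-1}.$$

## 3 Convergence properties

For $k\in\mathbb Z$ put $w_k=e^{-|k|}$ and
$$\mu_{jk}(t)=\int_k^{k+1}\|g_j(y+t)-g_j(y)\|^2dy.$$
Define
$$\omega_j(r)=r+\sup\Big\{\sum_kw_k\,\mu_{jk}(t_k):\ 0\le t_k\le1,\ \sum_kw_kt_k^2\le r\Big\}.\tag{2}$$
The supremum distributes an error budget $r$ between the center and the successive layers of the two tails.

**Proposition 1. Propagation of marginal errors**

*There are universal constants $c,K>0$ with the following properties, for every $d$ and every copula density $\gamma$.*

*(i) Let $S_j(r)$ be the supremum of $H^2(P_{\gamma,F},P_{\gamma,\tilde F})$ over all $F,\tilde F$ that differ only in coordinate $j$ and satisfy $H^2(F_j,\tilde F_j)\le r$. Then*
$$c\,\omega_j(r)\le S_j(r)\le K\omega_j(r),\qquad 0<r\le2,\tag{3}$$
*and $\omega_j(r)\to0$ as $r\to0$.*

*(ii) For any marginals $F_j$, any estimators $\hat F_j$ and any estimated copula density $\hat\gamma$,*
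$$E\,H^2(P_{\hat\gamma,\hat F},P_{\gamma,F})\le Kd\sum_{j=1}^d\omega_j\big(E\,H^2(\hat F_j,F_j)\big)+2E\,H^2(\hat\gamma,\gamma).\tag{4}$$

The marginals may have unbounded densities, heavy tails or atoms, such as a mass at zero. In particular, Hellinger consistency of the components always implies Hellinger consistency of the joint estimate. Whether the rate is preserved depends on the following condition.

**Assumption on the copula**

**C1.** Each $g_j$ has a locally absolutely continuous version, and $\sup_{k}\int_k^{k+1}\|g_j'(y)\|^2dy<\infty$.

The quantity $I_j(u)=4\|G_j'(u)\|^2$ is the Fisher information about $u$ in the law of $U_{-j}$ given $U_j=u$. By summing a geometric series, the bound in C1 is equivalent to
$$\sup_{0<t<1/2}\ t\int_t^{1-t}I_j(u)\,du<\infty.$$
It holds if $I_j(u)\le A\{u(1-u)\}^{-2}$ for some $A$.

**Proposition 2. Copulas that preserve univariate rates**

*For a known copula density $\gamma$ the following are equivalent.*

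*(a) Assumption C1 holds.*

*(b) There is $K_\gamma$ such that $H^2(P_{\gamma,F},P_{\gamma,\tilde F})\le K_\gamma\sum_jH^2(F_j,\tilde F_j)$ for all $F,\tilde F$.*

*(c) There is $K_\gamma$ such that $R_n^{sp}\le K_\gamma\sum_jR_n^{(j)}$ for all $n$ and all classes $\mathcal F_1,\dots,\mathcal F_d$.*

*(d) For each choice of classes, $R_n=O\big(\sum_jR_n^{(j)}\big)$ as $n\to\infty$.*

In (d) the estimator may use all columns jointly, and the constant may depend on the classes. So if any method attains the univariate rates for all classes, the two-step method does.

**Remark 1.** *An unknown copula parameter can be handled without assuming that a good estimator of it exists. We use the following result of Birgé (2006); see also Baraud and Birgé (2014, Theorem 1 and Section 2.3). Given densities $p_1,\dots,p_M$ and $n$ observations from any density $p$, one can select $\hat k$ so that, with $K$ universal,*
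$$E\,H^2(p_{\hat k},p)\le K\Big\{\min_kH^2(p_k,p)+\frac{1+\log M}{n}\Big\}.\tag{5}$$
*Estimate the marginal densities on half of the sample. On the other half, select among the estimators (1) built from $\gamma_{\theta_1},\dots,\gamma_{\theta_M}$. Then (4) holds with its last term replaced by $K\{\min_kH^2(\gamma_{\theta_k},\gamma)+(1+\log M)/n\}$. If $\gamma$ belongs to a family for which $\theta\mapsto\sqrt{\gamma_\theta}\in L_2$ is Hölder continuous on a bounded Euclidean set, a grid makes this term $O(n^{-1}\log n)$.*

We next fix a smoothness class. Write $s=\ell+\alpha$ with $\ell\ge0$ an integer and $0<\alpha\le1$, and let $L\ge2$.

**Assumption on the marginals**

**M1.** Each $\mathcal F_j$ is the set $\mathcal H$ of densities on $[0,1]$ with $f\ge1/L$, $|f^{(i)}|\le L$ for $0\le i\le\ell$, and $|f^{(\ell)}(x)-f^{(\ell)}(x')|\le L|x-x'|^\alpha$.

These densities do not vanish at the boundary. For positive data, M1 is imposed after a fixed change of variable such as $x\mapsto x/(1+x)$. Put
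$$h=n^{-1/(2s+1)},\qquad \delta(u)=\frac{u(1-u)}{2\sqrt{n\{u(1-u)+h\}}},\tag{6}$$
$$W_j(n)=\int_{-1}^1\int_0^1\|G_j(u+t\delta(u))-G_j(u)\|^2du\,dt.\tag{7}$$
Let $\rho_j$ be the maximal correlation between a function of $U_j$ and a function of $U_{-j}$.

The upper bound below uses the following marginal estimator. Divide $[0,1]$ into $\lceil1/h\rceil$ equal cells. On each cell, interpolate the empirical distribution function by a polynomial of degree $\ell+1$ at $\ell+2$ equally spaced points, endpoints included. If the derivative of the result stays in $[1/(2L),2L]$ on all cells, take it as $\hat f_j$. Otherwise take the uniform density.

**Proposition 3. Exact order of the two-step risk**

*Under M1 there are $c,K>0$, depending only on $s$ and $L$, such that for every known copula density and every $n$,*
$$c\Big\{n^{-\frac{2s}{2s+1}}+\max_j(1-\rho_j^2)W_j(n)\Big\}\le R_n^{sp}\le Kd\sum_{j=1}^d\Big\{n^{-\frac{2s}{2s+1}}+W_j(n)\Big\}.\tag{8}$$
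*The marginal estimator just described attains the upper bound.*

Fix a copula with all $\rho_j<1$. Then $R_n^{sp}$ has the exact order $n^{-2s/(2s+1)}+\sum_jW_j(n)$. Some two-step estimator has the univariate rate if and only if $W_j(n)=O(n^{-2s/(2s+1)})$ for all $j$.

**Remark 2.** *The lower bound covers every kernel and every bandwidth rule applied column by column in (1), including rules that use $\gamma$. The difficulty is that errors in different columns are dependent and could offset each other. The factor $1-\rho_j^2$ limits this cancellation.*

## 4 Finite sample properties

The bound (4) holds for every $n$, but it has a factor $d$ in front of the sum. Conditional independence removes that factor.

**C2.** The variables $U_1,\dots,U_d$ are independent given a random vector $V$ with law $\pi$. Each $(U_j,V)$ has a density $q_j$ with respect to $du\otimes\pi$. The curves $g_j^V(y)=\sqrt{q_j(\Lambda(y),\cdot)}\in L_2(\pi)$ are locally absolutely continuous, and $\int_k^{k+1}\|(g_j^V)'\|^2\le A$ for all $j,k$.

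**Proposition 4. A constant free of the dimension**

*Under C2, with $K$ universal and for all $F,\tilde F$,*
$$H^2(P_{\gamma,F},P_{\gamma,\tilde F})\le K(1+A)\sum_{j=1}^dH^2(F_j,\tilde F_j).\tag{9}$$

## 5 Application

We start with the two copulas simulated by Bouezmarni and Rombouts (2007) and the Clayton copula. As an illustration we use log-concave marginals, which Chang and Walther (2007) combined with a Gaussian copula for clustering. They include the exponential and truncated normal laws, and their maximum likelihood estimator needs neither a bandwidth nor a boundary correction.

**Proposition 5. Three unbounded families**

*In every dimension, C2 holds with*

- *$A\le K/\lambda$, $K$ universal, for a Gaussian copula whose correlation matrix has smallest eigenvalue $\lambda>0$;*
- *$A=\beta^2$ for the Gumbel-Hougaard copula with parameter $\beta\ge1$;*
- *$A=\theta(1+\theta)$ for the Clayton copula with parameter $\theta>0$.*

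*If the marginal densities are log-concave and are estimated by log-concave maximum likelihood, then for $n\ge2$ the estimator (1) has risk at most $K(1+A)\,d\,n^{-4/5}$.*

The next examples show that a copula can fail C1 and still preserve the rate under M1. They also show that a bounded copula density can make every two-step estimator suboptimal. The symbol $\asymp$ denotes equality of orders as $n\to\infty$.

**Proposition 6. Two irregular families**

*Let $d=2$, and let the risks be computed under M1.*

*(i) The Clayton copula with $-1<\theta<0$ satisfies C1 if and only if $\theta>-1/3$. With $\nu=1/|\theta|-1$,*
$$R_n^{sp}\asymp n^{-\min\{2s/(2s+1),\ \nu/2\}}.$$
*For $s=2$ this is $n^{-4/5}$ if and only if $\theta\ge-5/13$.*

*(ii) For the checkerboard density $\gamma(u_1,u_2)=1+\frac12\operatorname{sgn}(u_1-\frac12)\operatorname{sgn}(u_2-\frac12)$ and $s>1/2$, we have $R_n^{sp}\asymp n^{-1/2}$, whereas $R_n=O(n^{-2s/(2s+1)})$.*

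## 6 Conclusion

In Hellinger loss, the function (2) measures the worst effect of a marginal error for every copula density. Condition C1 is necessary and sufficient for all univariate rates to carry over to the joint density, and the Gaussian and Gumbel-Hougaard copulas satisfy it although they are unbounded. Under M1, the modulus (7) gives the cost of fitting the marginals separately when the maximal correlations are below one. We have not determined the two-step risk when some $\rho_j$ equals one, and we make no claim about integrated squared error.

## Appendix

We write $a\lesssim b$ for $a\le Kb$, and $a\asymp b$ when the reverse also holds. The constants are universal up to the end of the proof of Proposition 2. In the proof of Proposition 3 they may depend on $s$ and $L$.

We use standard facts about $H$ (Tsybakov, 2009, Chapter 2). It does not increase under measurable maps, it bounds the total variation distance, and $H^2$ is subadditive over products. If $H^2(P,Q)\le1/(2n)$, every estimator has risk $\gtrsim H^2(P,Q)$ at $P$ or at $Q$. Also, for unit vectors $a,b$ and $\lambda\ge0$,
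$$\|a-b\|\le|1-\lambda|+\|\lambda a-b\|\le2\|\lambda a-b\|.\tag{10}$$

Fix $j$, drop it from the notation, and put $V=U_{-j}$. For univariate $F,\tilde F$, let $D(F,\tilde F)$ be the squared Hellinger distance between the laws of $(F^{-1}(U_j),V)$ and $(\tilde F^{-1}(U_j),V)$. When densities exist,
$$D(F,\tilde F)=\int\big\|G(F)\sqrt f-G(\tilde F)\sqrt{\tilde f}\big\|^2dx.\tag{11}$$
Changing only the $j$th marginal changes the joint law by at most $D$ in $H^2$, with equality if the other marginals are continuous. Changing the marginals one at a time gives
$$H^2(P_{\gamma,F},P_{\gamma,\tilde F})\le d\sum_jD_j(F_j,\tilde F_j).\tag{12}$$

Call a curve $\bar g$ *admissible* if it is locally absolutely continuous and $\|\bar g(y)\|\le1$ for all $y$. Put $[\bar g]=\sup_k\int_k^{k+1}\|\bar g'\|^2$. Note that $\Lambda'(y)\asymp w_k$ for $|y-k|\le3$.

**Lemma 1.** *For every admissible $\bar g$ and all $F,\tilde F$,*
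$$D(F,\tilde F)\lesssim\int\|g-\bar g\|^2\Lambda'\,dy+(1+[\bar g])\,H^2(F,\tilde F).$$

*Proof.* Let $M=(F+\tilde F)/2$. Define densities on $[0,1]$ by $f^*=(dF/dM)\circ M^{-1}$ and $\tilde f^*=2-f^*$. They have the same Hellinger distance as $F$ and $\tilde F$, and the nondecreasing map $M^{-1}$ carries them to $F$ and $\tilde F$. Hence $M^{-1}\circ(F^*)^{-1}=F^{-1}$ almost everywhere, likewise for $\tilde F$, and $D(F,\tilde F)\le D(F^*,\tilde F^*)$. We may therefore assume that on $[0,1]$
$$F(x)=x+\xi(x),\qquad\tilde F(x)=x-\xi(x),\qquad\xi(0)=\xi(1)=0,\qquad|\xi'|\le1.$$
Then $\int\xi'^2\le H^2(F,\tilde F)$.

Let $\bar G=\bar g\circ\Lambda^{-1}$. Replace $G$ by $\bar G$ in both terms of (11), and use $\|\bar G\|\le1$. This gives
$$\sqrt D\le2\Big(\int_0^1\|G-\bar G\|^2\Big)^{1/2}+H(F,\tilde F)+\Big(\sum_kQ_k\Big)^{1/2},$$
where
$$Q_k=\int_{J_k}\|\bar G(F)-\bar G(\tilde F)\|^2\min(f,\tilde f)\,dx,\qquad J_k=\Lambda([k,k+1]).$$
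Both $|J_k|$ and the values of $x(1-x)$ on $J_k$ are of order $w_k$. Put $a_k=\sup_{J_k}|\xi|$.

If $a_k>\frac12\inf_{J_k}x(1-x)$, then $Q_k\le4|J_k|\lesssim a_k^2/w_k$.

Otherwise, for $x\in J_k$ and $|\tau|\le1$, the logits of $x+\tau\xi(x)$ and $x$ differ by at most $\log3$. Since $\min(f,\tilde f)\le1+\tau\xi'$, the Cauchy-Schwarz inequality and a change of variable give
$$Q_k\le2a_k^2\int_{-1}^1\int_{J_k}\|\bar G'(x+\tau\xi)\|^2(1+\tau\xi')\,dx\,d\tau\le4a_k^2\int_{k-2}^{k+3}\frac{\|\bar g'\|^2}{\Lambda'}\,dy\lesssim[\bar g]\frac{a_k^2}{w_k}.$$

It remains to prove the discrete Hardy inequality $\sum_ka_k^2/w_k\lesssim\int\xi'^2$. Let $b_l^2=\int_{J_l}\xi'^2$. For $k<0$, integrating $\xi'$ from zero gives
$$a_kw_k^{-1/2}\lesssim\sum_{l\le k}e^{-(k-l)/2}b_l.$$
For $k\ge0$, integrating from one gives the same bound with $e^{-(l-k)/2}$ and $l\ge k$. Young's convolution inequality finishes the proof. ■

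**Lemma 2.** *For $0<r\le2$ there is an admissible $\bar g$ with $\int\|g-\bar g\|^2\Lambda'+r(1+[\bar g])\lesssim\omega(r)$.*

*Proof.* Put
$$m_k(t)=\sup_{0\le\tau\le t}\int_{k-1}^{k+1}\|g(y+\tau)-g(y)\|^2dy.$$
This function is at most 4, and it is continuous because translation is continuous in $L_2$. We first show that any $t_k\in[0,1]$ satisfy
$$\sum_kw_km_k(t_k)\le50(1+B/r)\,\omega(r),\qquad B=\sum_kw_kt_k^2.\tag{13}$$

Take $0\le\tau_k\le t_k$ and $N=\lfloor\sqrt{eB/r}\rfloor+1$. Splitting the shift into $N$ equal steps gives
$$\int_{k-1}^{k+1}\|g(y+\tau_k)-g(y)\|^2dy\le N^2\sum_{i=-1}^1\mu_{k+i}(\tau_k/N).$$
Neighboring weights differ by a factor $e$, so $\sum_kw_{k+i}(\tau_k/N)^2\le r$. By (2), $\sum_kw_k\mu_{k+i}(\tau_k/N)\le e\,\omega(r)$. Since $3eN^2\le6e(1+eB/r)$, we obtain (13).

Now set $\lambda=100\,\omega(r)/r\ge100$. Let $t_k$ be the largest $t\in[0,1]$ with $m_k(t)\ge\lambda t^2$. Then $t_k<1$, and $m_k(t)\le\lambda t^2$ on $[t_k,1]$. By (13), $\lambda B\le50\,\omega(r)+\lambda B/2$, so $\lambda B\le100\,\omega(r)$.

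Put $b_k=\max(t_k,\sqrt{r/\lambda})$ and $\bar g_k(y)=b_k^{-1}\int_0^{b_k}g(y+\tau)d\tau$. Then $\|\bar g_k\|\le1$ and
$$\int_{k-1}^{k+1}\|\bar g_k-g\|^2\le\lambda b_k^2,\qquad\int_{k-1}^{k+1}\|\bar g_k'\|^2\le\frac{m_k(b_k)}{b_k^2}\le\lambda.$$
The curve $\bar g(y)=\sum_k(1-|y-k|)_+\,\bar g_k(y)$ is admissible and $[\bar g]\lesssim\lambda$. By convexity,
$$\int\|g-\bar g\|^2\Lambda'\lesssim\lambda\sum_kw_kb_k^2\lesssim\lambda B+r\lesssim\omega(r).$$
Finally $r\lambda=100\,\omega(r)$. ■

**Lemma 3.** *For $0<r\le2$ there is a distribution $\tilde F$ with a density such that $H^2(\Lambda,\tilde F)\le r$ and $D(\Lambda,\tilde F)\gtrsim\omega(r)$.*

*Proof.* If $\omega(r)\le2r$, take a translate of $\Lambda$ with $H^2(\Lambda,\tilde F)=r/2$ and use $D\ge H^2$.

Otherwise choose $(t_k)$ as in (2) with $\sum_kw_k\mu_k(t_k)\ge\omega(r)/4$. Some residue class $\mathcal A$ modulo 4 carries at least a quarter of this sum. Let $\psi$ be the trapezoid that equals one on $[0,2]$ and vanishes outside $(-1,3)$. For an integer $N\ge2$ put
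$$\zeta(y)=N^{-1}\sum_{k\in\mathcal A}t_k\psi(y-k),\qquad\tilde F(y)=\Lambda(y+\zeta(y)).$$
The summands have disjoint supports apart from endpoints, so $|\zeta|,|\zeta'|\le1/2$ and $\tilde F$ is a distribution function. Since $|(\log\Lambda')'|\le1$,
$$H^2(\Lambda,\tilde F)\lesssim\int(\zeta^2+\zeta'^2)\Lambda'\lesssim r/N^2.$$
Fix a universal $N$ for which $H^2(\Lambda,\tilde F)\le r$. By (10), (11) and splitting the shift $t_k$ into $N$ steps,
$$D(\Lambda,\tilde F)\gtrsim\sum_{k\in\mathcal A}w_k\int_k^{k+2}\|g(y+t_k/N)-g(y)\|^2dy\ge N^{-2}\sum_{k\in\mathcal A}w_k\mu_k(t_k)\gtrsim\omega(r).\qquad■$$

**Proof of Proposition 1**

Lemmas 1 and 2 give the upper bound in (3), and Lemma 3 gives the lower bound.

Next apply Lemma 1 to $\bar g(y)=b^{-1}\int_0^bg(y+\tau)d\tau$, for which $[\bar g]\le2/b^2$. Together with Lemma 3 this yields $\limsup_{r\to0}\omega(r)\lesssim\int\|g-\bar g\|^2\Lambda'$. The right side tends to zero with $b$.

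For (ii), let $r=E\,H^2(\hat F_j,F_j)$; the case $r=0$ is trivial. The curve given by Lemma 2 for this $r$ is not random. Taking expectations in Lemma 1 gives $E\,D_j(F_j,\hat F_j)\lesssim\omega_j(r)$. Combine this with (12), the triangle inequality and $H(P_{\hat\gamma,\hat F},P_{\gamma,\hat F})\le H(\hat\gamma,\gamma)$. ■

**Proof of Proposition 2**

Under (a), Lemma 1 with $\bar g=g_j$ and (12) give (b). Applying (b) to nearly minimax univariate estimators gives (c), and (c) implies (d).

Assume (d). We claim that each $\omega_j(r)/r$ is bounded. Suppose that this fails for some $j$. As $\omega_j$ is bounded on $(0,2]$, it fails along a sequence $r_i\downarrow0$. Lemma 3 and Proposition 1 provide distributions $F^{(i)}$, $i\ge1$, with densities such that
$$H^2(\Lambda,F^{(i)})\le r_i,\qquad D_i:=D(\Lambda,F^{(i)})\to0,\qquad D_i/r_i\to\infty.$$
Put $F^{(0)}=\Lambda$ and $n_i=\lfloor1/(2D_i)\rfloor$. For $i\ge2$, let $\kappa_i$ be the smallest Kolmogorov distance between two of $F^{(0)},\dots,F^{(i-1)}$. Choosing a subsequence recursively, we may assume
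$$\kappa_i>0,\qquad\sqrt{r_i}\le\kappa_i/4,\qquad\exp(-n_i\kappa_i^2/8)\le D_i/i.$$

Take $\mathcal F_j=\{F^{(i)}:i\ge0\}$, and let each other class consist of one density. The two-point bound gives $R_{n_i}\gtrsim D_i$.

In the univariate problem with $n=n_i$, select the member of $\{F^{(0)},\dots,F^{(i-1)}\}$ nearest to the empirical distribution function $F_n$. Suppose that $\|F_n-F\|_\infty<\kappa_i/4$. If $F=F^{(l)}$ with $l<i$, the selection is correct. If $l\ge i$, it is $\Lambda$ and the loss is at most $r_i$. The inequality $P(\|F_n-F\|_\infty\ge x)\le2e^{-2nx^2}$ of Massart (1990) now gives
$$R^{(j)}_{n_i}\le r_i+4D_i/i=o(D_i).$$
The other univariate risks are zero, so (d) fails. This proves the claim.

Using a single nonzero $t_k$ in (2), we get $w_k\mu_{jk}(t)\le\omega_j(w_kt^2)\le K_\gamma w_kt^2$ for $0<t\le1$. Thus the difference quotients of $g_j$ have squared $L_2$ norm at most $K_\gamma$ on every $[k,k+1]$. A weak limit of them is a weak derivative of $g_j$ with the same bound. This is C1. ■

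**Proof of Proposition 3**

Write $v=u(1-u)$ and note that $nh^{2s+1}=1$. Differentiating (6) gives $|\delta'|\le h^s/2\le1/2$. Let $W^\kappa$ be (7) with $\kappa\delta$ in place of $\delta$, where $0<\kappa\le1$.

*Step 1: smoothing.* Let $T$ be an increasing bijection of $[0,1]$ such that $T$ and $T^{-1}$ have Lipschitz constant at most $2L^2$. For every locally absolutely continuous $\bar G$ on $(0,1)$,
$$\int\|G\circ T-G\|^2\lesssim\int\|G-\bar G\|^2+\int|T(x)-x|^2\|\bar G'(x)\|^2dx.\tag{14}$$
Indeed, a change of variable bounds the contribution of $G-\bar G$. Next, $\|\bar G(T(u))-\bar G(u)\|^2$ is at most $|T(u)-u|$ times the integral of $\|\bar G'\|^2$ between $u$ and $T(u)$. A point $x$ lies between $u$ and $T(u)$ only if $u$ lies between $x$ and $T^{-1}(x)$. That interval has length $\lesssim|T(x)-x|$, and on it $|T(u)-u|\le|T(x)-T^{-1}(x)|\lesssim|T(x)-x|$. Fubini's theorem gives (14).

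Let $\phi$ be a smooth density on $[-1,1]$ that vanishes near the endpoints. Put $b=\kappa\delta$ and
$$\bar G(u)=\int G(x)k(u,x)\,dx,\qquad k(u,x)=\frac1{b(u)}\,\phi\Big(\frac{x-u}{b(u)}\Big).$$
We have $\int\partial_uk\,dx=0$ and $|\partial_uk|\lesssim b^{-2}$. Hence $\|\bar G(u)-G(u)\|$ and $b(u)\|\bar G'(u)\|$ are both $\lesssim\int_{-1}^1\|G(u+tb(u))-G(u)\|dt$. Therefore
$$\int\|G-\bar G\|^2+\int\delta^2\|\bar G'\|^2\lesssim\kappa^{-2}W^\kappa.\tag{15}$$
Applying (14) to $T(u)=u+t\delta(u)$ and integrating over $t$ gives
$$W\lesssim\kappa^{-2}W^\kappa.\tag{16}$$

*Step 2: upper bound.* Since the loss is bounded, we may assume that $n$ is large. Let $\check F$ be the interpolant and $\check f$ its derivative. For a cell $B$ with left endpoint $a$, let $Z_B$ be the maximum of $|(F_n-F)(x)-(F_n-F)(a)|$ over its interpolation points $x$. Interpolation reproduces polynomials of degree $\ell+1$, so Taylor's formula gives
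$$\sup_B|\check f-f|\lesssim h^s+Z_B/h.$$
As $EZ_B^2\lesssim h/n$, we get $E\sup_B|\check f-f|^2\lesssim h^{2s}$.

Let $\mathcal E$ be the event that $1/(2L)\le\check f\le2L$ on all cells. By Bernstein's inequality, $P(\mathcal E^c)\lesssim h^{-1}e^{-cnh}\lesssim h^{2s}$.

For $x\in B$ we have $(\check F-F)(x)=(F_n-F)(a)+\int_a^x(\check f-f)$. Hence
$$E(\check F-F)^2(x)\lesssim\frac an+(x-a)^2h^{2s}\lesssim\frac{x^2}{n(x+h)}.$$
The last step uses $a=0$ and $x\le h$ in the first cell, and $x\ge h/2$ elsewhere. Together with the same argument from the right, this gives $E(\check F-F)^2(x)\lesssim\delta^2(x)$.

On $\mathcal E$, the map $T=\check F\circ F^{-1}$ satisfies the hypothesis of (14), and (11) gives
$$D(F,\hat F)\le2\int\|G\circ T-G\|^2+2L\int(\check f-f)^2.$$
Moreover $E|T(u)-u|^2\lesssim\delta^2(F^{-1}(u))\lesssim\delta^2(u)$. Take expectations in (14) and use (15) with $\kappa=1$. This yields $E\,D(F,\hat F)\lesssim h^{2s}+W$, and (12) gives the upper bound in (8).

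*Step 3: hypotheses for the lower bound.* We have $R_n^{sp}\ge R_n^{(j)}\gtrsim h^{2s}$ by the classical univariate bound, obtained by adding small bumps to the uniform density (Birgé, 1986; Tsybakov, 2009, Chapter 2). It remains to obtain $(1-\rho^2)W$, and we may assume $\rho<1$.

Let $z(u)=\log\{(u+h)/(1-u+h)\}$. Then $z'\asymp(v+h)^{-1}$ and $|z^{(i)}|\lesssim(v+h)^{-i}$ for $1\le i\le\ell+2$. Take a smooth $\chi$ supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$. Put
$$\xi_k(u)=\delta(u)\chi(z(u)-k),\qquad B_k=\{u\in[0,1]:|z(u)-k|<1\}.$$
Only finitely many $B_k$ are nonempty, and those with $k$ of a given parity are disjoint. By Leibniz's rule, for $1\le i\le\ell+2$,
$$|\xi_k^{(i)}|\lesssim n^{-1/2}(v+h)^{1/2-i}\le h^{s+1-i},\qquad\int\xi_k'^2\lesssim\frac1n\int_{B_k}z'\lesssim\frac1n.\tag{17}$$

Fix $t\in[-1,1]$ and a parity. For $\sigma_k\in\{0,1\}$, with $k$ of that parity, let the $j$th marginal be
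$$F_\sigma(u)=u+\kappa t\sum_k\sigma_k\xi_k(u).$$
Let the other marginals be uniform, and call the joint density $p_\sigma$. By (17), the increments of $f_\sigma^{(\ell)}$ over a distance $x$ are $\lesssim\kappa\min(h^\alpha,h^{\alpha-1}x)\le\kappa x^\alpha$. We can therefore fix $\kappa=\kappa(s,L)$ so small that every $f_\sigma$ lies in $\mathcal H$. By the second bound in (17), we can also ensure that changing one $\sigma_k$ changes the law of the whole $j$th column by a $\chi^2$ divergence of at most one.

*Step 4: limiting cancellation between columns.* Consider any two-step estimator. Fix $k$ and two vectors $\sigma$ that differ only at $k$, labelled $0$ and $1$ by the value of $\sigma_k$. In this step, norms are $L_2$ norms over the strip $\{x_j\in B_k\}$.

We can write $\sqrt{\hat f_{sp}}=\mathcal U\Psi$, where $\Psi(x_j)=G(\hat F_j(x_j))\sqrt{\hat f_j(x_j)}$ and
$$(\mathcal U\varphi)(x_{-j})=\varphi\big((\hat F_l(x_l))_{l\ne j}\big)\prod_{l\ne j}\sqrt{\hat f_l(x_l)}.$$
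Here $\Psi$ depends only on column $j$. The operator $\mathcal U$ is a linear isometry that depends only on the other columns, so its law is the same under both hypotheses. For $i=0,1$ put
$$\mathcal R_i=E_i\|\mathcal U\Psi-\sqrt{p_i}\|^2,\qquad m_i=E_i\Psi,\qquad V_i=E_i\|\Psi-m_i\|^2.$$

The maximal correlation between the two components of $n$ independent copies of a pair equals that of a single pair (Witsenhausen, 1975). Apply this to each coordinate of $\Psi$ in an orthonormal basis. It shows that any function of the other columns predicts $\Psi$ with mean squared error at least $(1-\rho^2)V_i$. Since the adjoint $\mathcal U^*$ is a contraction and $\mathcal U^*\mathcal U$ is the identity,
$$\mathcal R_i\ge E_i\|\Psi-\mathcal U^*\sqrt{p_i}\|^2\ge(1-\rho^2)V_i.\tag{18}$$

The $\chi^2$ bound and the Cauchy-Schwarz inequality give $\|m_0-m_1\|\le\sqrt{V_0}$. For every value of the other columns,
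$$\|\sqrt{p_0}-\sqrt{p_1}\|\le\|\sqrt{p_0}-\mathcal Um_0\|+\|m_0-m_1\|+\|\mathcal Um_1-\sqrt{p_1}\|.$$
Take root mean squares under the common law of $\mathcal U$. That of $\|\sqrt{p_i}-\mathcal Um_i\|$ may be computed under hypothesis $i$, so it is at most $\sqrt{\mathcal R_i}+\sqrt{V_i}$. With (18) we obtain
$$\mathcal R_0+\mathcal R_1\ge\frac{1-\rho^2}{18}\|\sqrt{p_0}-\sqrt{p_1}\|^2\ge\frac{1-\rho^2}{72}\int_{|z(u)-k|\le1/2}\|G(u+\kappa t\delta(u))-G(u)\|^2du.$$
The last step is (10), and the norm under the integral is again that of $L_2([0,1]^{d-1})$.

Average over $\sigma$ and sum over the disjoint strips. Then add the two parities and integrate over $t$. This gives $R_n^{sp}\gtrsim(1-\rho^2)W^\kappa$, and (16) completes the proof. ■

**Proof of Proposition 4**

Adjoining $V$ to both random vectors can only increase their distance. Given $V$, both laws are products. Hence the left side of (9) is at most the sum over $j$ of the squared distances between the laws of $(F_j^{-1}(U_j),V)$ and $(\tilde F_j^{-1}(U_j),V)$. The proof of Lemma 1 uses only (11) and the fact that $G$ takes unit values in a Hilbert space. It therefore applies to these pairs, with $g=\bar g=g_j^V$. ■

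**Proof of Proposition 5**

In each case the laws of $V$ given $U_j=u=\Lambda(y)$ form a smooth exponential family, and $4\|(g_j^V)'(y)\|^2$ is its Fisher information $I(y)$.

A Gaussian vector with correlation matrix $\Sigma$ can be written $Z=V+\sqrt\lambda\,N$. Here $N$ is standard normal and $V$ is an independent Gaussian vector with covariance $\Sigma-\lambda\,\mathrm{Id}$. The information about $z$ in the law of $V$ given $Z_j=z$ is $\mathrm{Var}(V_j\mid Z_j)/\lambda^2=(1-\lambda)/\lambda$. The normal density at its $u$-quantile is a concave function of $u$, hence at least $\sqrt{2/\pi}\min(u,1-u)$. So $dz/dy$ is bounded and $I(y)\le K/\lambda$.

For the other two families, $U_j=\psi(E_j/V)$, where $\psi$ is the Laplace transform of $V>0$ and the $E_j$ are independent standard exponential variables (Marshall and Olkin, 1988). Given $\psi^{-1}(U_j)=t$, the $\pi$-density of $V$ is proportional to $ve^{-tv}$. Thus
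$$I(y)=\{\log(-\psi')\}''(t)\,\frac{u^2(1-u)^2}{\psi'(t)^2}.$$
For $\psi(t)=(1+t)^{-1/\theta}$ this equals $\theta(1+\theta)(1-u)^2$. For $\psi(t)=\exp(-t^{1/\beta})$, with $x=-\log u$, it equals
$$(\beta-1)(\beta+x)\frac{(1-e^{-x})^2}{x^2}\le\beta^2-1.$$

Kim and Samworth (2016) prove that the log-concave maximum likelihood estimator has squared Hellinger risk $O(n^{-4/5})$, uniformly over all univariate log-concave densities. The risk bound follows from (9). ■

**Proof of Proposition 6**

(i) Here constants may also depend on $\theta$. With $a=-\theta$, the copula is $(u_1^a+u_2^a-1)_+^{1/a}$. Differentiating in $u_1$ shows that
$$1-U_2^a=U_1^aB,$$
where $B$ is independent of $U_1$ and has the Beta$(1,\nu)$ law. Consequently
$$\|G(u)-G(u')\|^2=\eta(a|\log(u/u')|),\qquad\eta(\tau)=\int\big(\sqrt{q(z)}-\sqrt{q(z-\tau)}\big)^2dz,$$
where $q(z)=\nu e^{-z}(1-e^{-z})^{\nu-1}1_{z>0}$ is the density of $-\log B$.

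The function $\sqrt q$ has a square integrable weak derivative on $\mathbb R$ exactly when $\nu>2$. Since $0<(\log\Lambda)'<1$, C1 holds exactly when $\nu>2$, that is, when $\theta>-1/3$.

For $0<\tau\le1$, splitting the integral at $2\tau$ gives
$$\int_0^\tau q\le\eta(\tau)\le2\int_0^{2\tau}q+\tau^2\int_\tau^\infty\{(\sqrt q)'\}^2.$$
If $\nu<2$, it follows that $\eta(\tau)\asymp\tau^\nu$, and $W_j(n)\asymp\int_0^1(\delta(u)/u)^\nu du\asymp n^{-\nu/2}$. If $\nu\ge2$, then $\eta(\tau)=O(\tau^{\nu'})$ for every $\nu'<2$, and $W_j(n)=o(n^{-2s/(2s+1)})$.

It remains to compute $\rho_j$. We have $E\{(1-U_2^a)^k\mid U_1\}=U_1^{ak}EB^k$. The conditional expectation operator is self-adjoint by symmetry, and it preserves the polynomials in $u^a$ of degree at most $k$. These polynomials are dense, so its eigenvalues are $(-1)^kEB^k$, $k\ge0$. Hence $\rho_j=EB=a<1$, and Proposition 3 gives the stated order.

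(ii) Each $G_j$ takes two values and jumps at $1/2$, so $W_j(n)\asymp n^{-1/2}$. Also $\rho_j=1/2$. Proposition 3 gives the order of $R_n^{sp}$.

For $f,\tilde f\in\mathcal H$, the vectors $G(F(x))$ and $G(\tilde F(x))$ differ only between the two medians. By (11),
$$D(F,\tilde F)\lesssim\|f-\tilde f\|_\infty^2+|F^{-1}(1/2)-\tilde F^{-1}(1/2)|.$$
The class $\mathcal H$ can be split into at most $e^{K/h}$ sets of uniform diameter at most $h^s$ (Kolmogorov and Tikhomirov, 1961). Split each set further according to which of $n$ equal intervals contains the median, and keep one density from each nonempty part. By (12), this gives $M$ joint densities, with $\log M\lesssim1/h$, that approximate every member of the model within $H^2\lesssim h^{2s}$. Now (5) yields $R_n\lesssim h^{2s}$. ■
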